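# THE WORST-CASE RATE OF THE ADJOINT BFGS METHOD FOR STRONGLY MONOTONE SYMMETRIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Cao's adjoint BFGS method replaces the secant pair of the BFGS method by an exact Jacobian-vector product. We ask what this does to the global rate of convergence. We consider equations $\nabla f(x)=0$ in $n\ge2$ variables whose Jacobians have spectrum in $[m,M]$, where $m>0$ and $\kappa=M/m>1$. With exact line search on $f$ and any positive definite initial matrix, the worst-case reduction of $f-f^*$ in $N$ iterations is $((\kappa^2-1)/(\kappa^2+1))^{2N}$, up to constants independent of $N$. This is the worst-case rate of Newton's method with the same line search, and for large $\kappa$ it is slower than that of ordinary BFGS. With Cao's line search on the residual norm, the method can break down for every $\kappa>1$, even when it starts from the exact Jacobian. Null steps restore global convergence, which is superlinear if the Jacobian is Hölder continuous at the solution. Started from the exact Jacobian and allowed enough backtracking steps, the repaired method has a linear rate that is uniform over the class if and only if $\kappa<3+2\sqrt2$.

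*2020 Mathematics Subject Classification.* 65H10, 65K05, 90C53.

*Key words and phrases.* Adjoint BFGS update, symmetric nonlinear equations, worst-case rate, Kantorovich inequality, norm descent.

## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $F$ is continuously differentiable and each Jacobian $F'(x)$ is symmetric with eigenvalues in $[m,M]$, $0<m<M$. Then $F=\nabla f$ for a strongly convex function $f$, and (1) has a unique solution $x^*$. We write $f^*=f(x^*)$ and $\kappa=M/m$.

A quasi-Newton method for (1) moves along $d_k=-B_k^{-1}F(x_k)$. The BFGS method updates $B_k$ so that $B_{k+1}s_k=F(x_{k+1})-F(x_k)$, where $s_k=x_{k+1}-x_k$. Versions for symmetric equations, with line searches based on $\|F\|$, were developed by Li and Fukushima [11], Gu et al. [7], and Yuan and Yao [18]. Motivated by the adjoint Broyden updates [15, 16], Cao [2] proposed the *adjoint BFGS update*

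$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{F'(x_{k+1})s_ks_k^TF'(x_{k+1})}{s_k^TF'(x_{k+1})s_k}. \tag{2}$$

It satisfies the tangent condition $B_{k+1}s_k=F'(x_{k+1})s_k$. To make the residual line search terminate, Assumption B of [2] requires that, for a fixed $\varepsilon\in(0,1)$, every iteration satisfy

$$\|F(x_k)+F'(x_k)d_k\|\le\varepsilon\|F(x_k)\|. \tag{3}$$

Formula (2) gives the BFGS method when $F$ is affine, and Newton's method when $n=1$. It is natural to ask which of the two it resembles far from the solution, when (3) is not assumed.

For ordinary BFGS, explicit global bounds are given in [9, 13]. With exact line search and $B_0=MI$, Jin, Jiang and Mokhtari [9] prove

$$f(x_N)-f^*\le\Big(1-\frac{2}{\kappa(1+\sqrt\kappa)}\Big)^N\big(f(x_0)-f^*\big). \tag{4}$$

Their proof uses the relation between the gradient difference and the line search, which has no counterpart for (2). Updates with Hessian-vector products also occur in the block method of Gao and Goldfarb [5], the greedy methods of Rodomanov and Nesterov [14], and the method of Kumada, Marumo and Takeda [10]. The last obtains its global linear rate from a gradient-descent safeguard. The theory of Byrd and Nocedal [1] applies to (2) and gives R-linear convergence for line searches on $f$, but does not identify the best factor.

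We prove the following results for the class of problems above.

**(a)** Let $\lambda=(\kappa^2-1)/(\kappa^2+1)$. Let $W_N(B_0)$ be the supremum of $(f(x_N)-f^*)/(f(x_0)-f^*)$ over all $f$ and $x_0\ne x^*$, for the update (2) with exact line search on $f$. For $n\ge2$, $N\ge1$ and every symmetric positive definite $B_0$,

$$\tfrac14\lambda^{2N}\le W_N(B_0)\le C\lambda^{2N}.$$

Here $C$ depends only on $m$, $M$ and $B_0$, and $C=1$ if $B_0=\frac12(m+M)I$. For Newton's method the corresponding supremum is $\lambda^{2N}$ (Theorems 4.1 and 5.2). Thus reaching a small relative accuracy $\tau$ can take order $\kappa^2\ln(1/\tau)$ iterations, while by (4) ordinary BFGS needs $O(\kappa^{3/2}\ln(1/\tau))$.

**(b)** For every $\kappa>1$, the line search of [2] can fail to terminate on a smooth problem in two variables with $B_0=F'(x_0)$ (Theorem 5.4).

**(c)** A modification with null steps converges globally without assuming (3), and Q-superlinearly if $F'$ is Hölder continuous at $x^*$ (Theorem 4.2).

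**(d)** If $\kappa<3+2\sqrt2$ and enough backtracking steps are allowed, the modified method reduces $\|F\|$ R-linearly, with a factor depending only on $m$, $M$ and the line search parameters. If $\kappa\ge3+2\sqrt2$, any prescribed number of iterations from $B_0=F'(x_0)$ can reduce $\|F\|$ by an arbitrarily small fraction (Theorems 4.3 and 5.3).

The main tool is Lemma 2.2. Although a single BFGS direction may be nearly orthogonal to the gradient, the directions obey in geometric mean the same Kantorovich bound as Newton directions. The lemma is a sharp form of the trace-determinant estimate of [1]. We combine it with a one-step bound of de Klerk, Glineur and Taylor [4]. Das Gupta et al. [3] used that bound similarly for nonlinear conjugate gradient methods, where the angle can be controlled at every iteration.

Section 2 treats the update and Section 3 states the algorithms. Section 4 proves convergence, Section 5 constructs the worst-case examples, and Section 6 concludes.

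## 2. An angle inequality for the rank two update

We use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $\mathcal S$ be the set of symmetric matrices with spectrum in $[m,M]$, and put

$$c=\frac{M+m}2,\qquad \gamma=\arcsin\frac{M-m}{M+m},\qquad \omega(t)=t-1-\ln t\ge0 .$$

Note that $c^2\cos^2\gamma=mM$. For symmetric positive definite $A,B$ and $d\neq0$, define

$$U(B,A,d)=B-\frac{Bdd^TB}{d^TBd}+\frac{Add^TA}{d^TAd}.$$

This matrix is unchanged when $d$ is rescaled, and $U(A,A,d)=A$. It is standard [1] that $B_+=U(B,A,d)$ is positive definite, that $B_+d=Ad$, and that

$$\operatorname{tr}B_+=\operatorname{tr}B-\frac{\|Bd\|^2}{d^TBd}+\frac{\|Ad\|^2}{d^TAd},\qquad \det B_+=\frac{d^TAd}{d^TBd}\det B. \tag{5}$$

The first lemma is the classical Kantorovich inequality.

**Lemma 2.1.** *If $A\in\mathcal S$ and $d\ne0$, then the angle between $d$ and $Ad$ is at most $\gamma$, and*

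$$\|Ad\|^2\le2c\,d^TAd-mM\|d\|^2 .$$

*Proof.* We have $\|Ad-cd\|\le\|cd\|\sin\gamma$. This gives the angle bound, and squaring gives the inequality. $\square$

For the rest of this section, let $B_0$ be symmetric positive definite and let

$$B_{k+1}=U(B_k,A_{k+1},d_k), \tag{6}$$

where the matrices $A_k\in\mathcal S$ and the vectors $d_k\ne0$ are arbitrary. Let $\theta_k\in[0,\pi/2)$ be the angle between $d_k$ and $B_kd_k$, and put

$$t_k=\frac{\|B_kd_k\|^2}{c\,d_k^TB_kd_k},\qquad \psi(B)=\operatorname{tr}(B/c)-\ln\det(B/c)-n\ge0 .$$

Thus $\psi$ is the function of Byrd and Nocedal, centered at $cI$. The definitions give

$$\|B_kd_k\|=c\,t_k\cos\theta_k\,\|d_k\|,\qquad d_k^TB_kd_k=c\,t_k\cos^2\theta_k\,\|d_k\|^2. \tag{7}$$

**Lemma 2.2.** *For every $N\ge1$,*

$$\sum_{k=0}^{N-1}\big[\ln\sec^2\theta_k+\omega(t_k)\big]\le N\ln\sec^2\gamma+\psi(B_0). \tag{8}$$

*In particular,*

$$\prod_{k=0}^{N-1}\cos^2\theta_k\ge e^{-\psi(B_0)}\Big(\frac{4\kappa}{(\kappa+1)^2}\Big)^N .$$

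*Proof.* We may take $\|d_k\|=1$. Put $a=d_k^TA_{k+1}d_k$. By (5) and (7),

$$\psi(B_{k+1})-\psi(B_k)=\Big[\frac{\|A_{k+1}d_k\|^2}{ca}-\ln\frac ac-1\Big]-\omega(t_k)-\ln\sec^2\theta_k . \tag{9}$$

Let $u=mM/(ca)$, so that $c/a=u\sec^2\gamma$. By Lemma 2.1, the bracket is at most

$$2-u+\ln u+\ln\sec^2\gamma-1=\ln\sec^2\gamma-\omega(u)\le\ln\sec^2\gamma .$$

Summing (9) and using $\psi(B_N)\ge0$ proves (8). $\square$

*Remark a.* The constant $4\kappa/(\kappa+1)^2$ cannot be improved: if $B_k=A_k=\operatorname{diag}(m,M)$ and $d_k=(\sqrt M,\sqrt m)^T$, then $\theta_k=\gamma$ for all $k$. The lemma also covers ordinary BFGS, with $A_{k+1}$ the mean Jacobian along the step.

The next lemma is a variant of the superlinear convergence argument in [1]. It uses the variation of the matrices $A_k$, so iterations that stay at the same point cost nothing.

**Lemma 2.3.** *If $\sum_k\|A_{k+1}-A_k\|<\infty$ in (6), then $\|(B_k-A_k)d_k\|/\|d_k\|\to0$.*

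*Proof.* Let $\Phi(B,A)=\operatorname{tr}(A^{-1}B)-\ln\det(A^{-1}B)$. Since $t-\ln t\ge\max\{1,t/2\}$, we have $n\le\Phi$ and $\operatorname{tr}(A^{-1}B)\le2\Phi$. Put $\eta_k=\|A_{k+1}-A_k\|/m$. Then $A_{k+1}\preceq(1+\eta_k)A_k$ and $A_{k+1}^{-1}\preceq(1+\eta_k)A_k^{-1}$, so

$$\Phi(B_k,A_{k+1})\le\Phi(B_k,A_k)+\eta_k\operatorname{tr}(A_k^{-1}B_k)+n\eta_k\le(1+3\eta_k)\Phi(B_k,A_k).$$

Set $\tilde B_k=A_{k+1}^{-1/2}B_kA_{k+1}^{-1/2}$ and $\tilde d_k=A_{k+1}^{1/2}d_k$. Define $\tilde\theta_k$ and $\tilde t_k$ from this pair as above, with $1$ in place of $c$. We have $A_{k+1}^{-1/2}B_{k+1}A_{k+1}^{-1/2}=U(\tilde B_k,I,\tilde d_k)$, and for this update the bracket in (9) vanishes. Hence

$$\Phi(B_{k+1},A_{k+1})\le(1+3\eta_k)\Phi(B_k,A_k)-\omega(\tilde t_k)-\ln\sec^2\tilde\theta_k .$$

Since $\sum\eta_k<\infty$, the sequence $\Phi(B_k,A_k)$ is bounded and the last two terms are summable. Thus $\tilde t_k\to1$ and $\tilde\theta_k\to0$. By (7), $\|(\tilde B_k-I)\tilde d_k\|/\|\tilde d_k\|\to0$. The claim follows because $A_{k+1}\in\mathcal S$ and $A_{k+1}-A_k\to0$. $\square$

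## 3. The rank two quasi-Newton methods

We work under the following assumption.

**Assumption A.** $F=\nabla f$, where $f\in C^2(\mathbb R^n)$ and $F'(x)\in\mathcal S$ for all $x\in\mathbb R^n$.

It implies $m\|x-x^*\|\le\|F(x)\|\le M\|x-x^*\|$. We write $F_k=F(x_k)$. The first algorithm is that of [2], whose rule for skipping an update is never used under Assumption A.

**Algorithm 1 (norm descent).**

Step 0. Choose $x_0$, a symmetric positive definite $B_0$, and parameters $r,\rho\in(0,1)$ and $\sigma_1,\sigma_2\in(0,1]$. Set $k=0$.

Step 1. If $F_k=0$, stop. Otherwise put $d_k=-B_k^{-1}F_k$.

Step 2. If $\|F(x_k+d_k)\|\le\rho\|F_k\|$, put $\alpha_k=1$ and go to Step 4.

Step 3. Let $\alpha_k$ be the first of $\alpha=1,r,r^2,\dots$ for which

$$\|F(x_k+\alpha d_k)\|^2-\|F_k\|^2\le-\sigma_1\alpha^2\|F_k\|^2-\sigma_2\alpha^2\|d_k\|^2. \tag{10}$$

Step 4. Put $x_{k+1}=x_k+\alpha_kd_k$ and $B_{k+1}=U(B_k,F'(x_{k+1}),d_k)$. Increase $k$ by one and return to Step 1.

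For $\alpha_k>0$, Step 4 is the update (2). Unlike a secant update, it also makes sense for $\alpha_k=0$.

**Algorithm 2 (norm descent with null steps).** Fix also $\varepsilon\in(0,1)$ and an integer $J\ge0$. Replace Step 3 by the following.

Step 3′. If (3) holds, perform Step 3. Otherwise let $\alpha_k$ be the first of $1,r,\dots,r^J$ that satisfies (10), and put $\alpha_k=0$ if there is none.

**Algorithm 3 (exact line search).** Replace Steps 2 and 3 by $\alpha_k=\arg\min_\alpha f(x_k+\alpha d_k)$.

In each algorithm, (6) holds with $A_k=F'(x_k)$, and $\theta_k$ is the angle between $d_k$ and $-F_k$. If an algorithm stops at $x^*$, we regard its later iterates as equal to $x^*$. The convergence bounds for those iterates are then trivial.

*Remark b.* Algorithm 2 agrees with Algorithm 1 as long as (3) holds. It needs at most one more Jacobian-vector product per iteration. Improving the model at an iteration that makes no progress is an old device, familiar from bundle methods; see also the globalizations of Broyden-type methods in [6, 16].

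**Lemma 3.1.** *Let Assumption A hold. Then Algorithm 2 is well defined and $\|F_k\|$ is nonincreasing. There is $q<1$, depending on $F$, $x_0$ and the parameters, such that $\|F_{k+1}\|\le q\|F_k\|$ whenever $\alpha_k\ne0$.*

*Proof.* No step can increase $\|F\|$, so $\|x_k-x^*\|\le\|F_0\|/m$. Suppose that (3) holds at iteration $k$. Then $\|d_k\|\le2\|F_k\|/m$, and for $\alpha\in(0,1]$,

$$\|F_k+\alpha F'(x_k)d_k\|\le\big(1-\alpha(1-\varepsilon)\big)\|F_k\| .$$

The Jacobian is uniformly continuous on the closed ball of radius $3\|F_0\|/m$ about $x^*$. Hence there is $\bar\alpha\in(0,1]$, independent of $k$, such that

$$\|F(x_k+\alpha d_k)\|\le\big(1-\tfrac12\alpha(1-\varepsilon)\big)\|F_k\|\qquad(0<\alpha\le\bar\alpha).$$

Decrease $\bar\alpha$ so that $\bar\alpha(\sigma_1+4\sigma_2/m^2)\le(1-\varepsilon)/2$. Then (10) holds on $(0,\bar\alpha]$, so Step 3 terminates with $\alpha_k\ge r\bar\alpha$.

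Every nonzero step length chosen in Step 3′ is therefore at least $a=\min\{r^J,r\bar\alpha\}$. By (10) we may take $q=\max\{\rho,(1-\sigma_1a^2)^{1/2}\}$. $\square$

## 4. Convergence and rates

We need the following result [4, Theorem 5.1]. Let Assumption A hold, and let $x_+$ be obtained from $x\neq x^*$ by exact line search along a direction making an angle $\theta<\pi/2$ with $-F(x)$. Then

$$f(x_+)-f^*\le R(\theta)^2\big(f(x)-f^*\big),\qquad R(\theta)=\frac{\sin\gamma+\sin\theta}{1+\sin\gamma\sin\theta}. \tag{11}$$

The cited theorem is stated for directions that approximate $-F(x)$ with a given relative error. After rescaling the direction, that error is $\sin\theta$. Observe that $R$ is increasing and that $R(\gamma)=\lambda=(\kappa^2-1)/(\kappa^2+1)$.

**Theorem 4.1.** *Let Assumption A hold. For every $N\ge1$, Algorithm 3 satisfies*

$$f(x_N)-f^*\le e^{\beta\psi(B_0)}\lambda^{2N}\big(f(x_0)-f^*\big),\qquad \beta=\frac{4\kappa^2}{(\kappa-1)^2(\kappa^2+1)} .$$

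*The first factor equals $1$ when $B_0=cI$.*

*Proof.* Define $g$ on $[0,\infty)$ by $g(\ln\sec^2\theta)=2\ln R(\theta)$. It is the composition of the maps

$$u\mapsto\sqrt{1-e^{-u}},\qquad z\mapsto\frac{\sin\gamma+z}{1+z\sin\gamma},\qquad R\mapsto2\ln R .$$

Each is increasing and concave, so $g$ is concave. At $u_*=\ln\sec^2\gamma$ we have $g(u_*)=2\ln\lambda$ and

$$g'(u_*)=\frac{\cos^4\gamma}{2\sin^2\gamma\,(1+\sin^2\gamma)}=\beta .$$

Bounding $g$ by its tangent at $u_*$ and applying (8), we obtain

$$\sum_{k<N}2\ln R(\theta_k)\le2N\ln\lambda+\beta\sum_{k<N}\big(\ln\sec^2\theta_k-u_*\big)\le2N\ln\lambda+\beta\psi(B_0).$$

The result follows from (11). $\square$

We turn to the residual line search.

**Theorem 4.2.** *Let Assumption A hold. For every $x_0$, every symmetric positive definite $B_0$ and every choice of the parameters, the iterates of Algorithm 2 converge to $x^*$. If the algorithm does not stop and $F'$ is Hölder continuous at $x^*$, then $\alpha_k=1$ for all large $k$ and the convergence is Q-superlinear.*

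*Proof.* Assume that the algorithm does not stop. Consider the condition

$$\sum_k\|F'(x_{k+1})-F'(x_k)\|<\infty. \tag{12}$$

Since $B_kd_k=-F_k$, Lemma 2.3 shows that (12) implies $\|F_k+F'(x_k)d_k\|=o(\|d_k\|)$. Then $\|F_k\|\ge(m-o(1))\|d_k\|$, and so

$$\|d_k\|=O(\|F_k\|),\qquad \|F_k+F'(x_k)d_k\|=o(\|F_k\|). \tag{13}$$

Suppose that only finitely many steps are nonzero. Then (12) holds, so by (13) the test (3) holds for all large $k$. This forces nonzero steps, a contradiction. Thus infinitely many steps are nonzero, and Lemma 3.1 gives $F_k\to0$.

Now let $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|^\nu)$ with $\nu>0$. By Lemma 3.1, both endpoints of the $j$th nonzero step are within $O(q^j)$ of $x^*$. This step contributes $O(q^{\nu j})$ to the sum in (12), and null steps contribute nothing. Hence (13) holds. By continuity of $F'$, we get $\|F(x_k+d_k)\|=o(\|F_k\|)$. Therefore Step 2 accepts the unit step for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. $\square$

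The constant $q$ in Lemma 3.1 depends on the modulus of continuity of $F'$. For moderate $\kappa$, Lemma 2.2 removes this dependence and also controls the number of null steps.

**Theorem 4.3.** *Let Assumption A hold with $\kappa<3+2\sqrt2$. There are an integer $J_0$ and constants $q_1\in(0,1)$ and $C_1>0$, depending only on $m,M,r,\rho,\sigma_1,\sigma_2$, such that Algorithm 2 with $J\ge J_0$ satisfies*

$$\|F_N\|\le q_1^{\,N-C_1\psi(B_0)}\|F_0\|\qquad(N\ge1).$$

*Here $N$ counts all iterations, including null steps.*

*Proof.* The hypothesis means that $\gamma<\pi/4$. Thus $\mu=\cos(\gamma+\pi/4)$ and $\ell=\ln(2\cos^2\gamma)$ are positive.

Call $k$ *good* if $\ln\sec^2\theta_k+\omega(t_k)\le\ln2$. All terms in (8) are nonnegative, so the number of good indices $k<N$ is at least

$$N-\frac{N\ln\sec^2\gamma+\psi(B_0)}{\ln2}=\frac{N\ell-\psi(B_0)}{\ln2}. \tag{14}$$

For a good index, $\theta_k\le\pi/4$ and $1/5\le t_k\le3$. Hence (7) gives

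$$\frac c8\|d_k\|\le\|F_k\|\le3c\|d_k\| .$$

For $\alpha>0$, write $F(x_k+\alpha d_k)=F_k+\alpha\bar Ad_k$, where $\bar A\in\mathcal S$ is the mean Jacobian on the segment. By Lemma 2.1, the angle between $\bar Ad_k$ and $-F_k$ is at most $\gamma+\pi/4$. Therefore

$$\|F(x_k+\alpha d_k)\|^2-\|F_k\|^2\le-2\alpha\mu m\|F_k\|\|d_k\|+\alpha^2M^2\|d_k\|^2 .$$

It follows that (10) holds whenever

$$0<\alpha\le\hat\alpha:=\frac{2\mu m}{3c\sigma_1+8(\sigma_2+M^2)/c}.$$

Choose $J_0\ge1$ with $r^{J_0}\le\hat\alpha$. At a good iteration, either Step 2 succeeds or Step 3′ returns $\alpha_k\ge r^{J_0}$. In both cases $\|F_{k+1}\|\le q_0\|F_k\|$, where $q_0=\max\{\rho,(1-\sigma_1r^{2J_0})^{1/2}\}$. The other iterations do not increase the residual. By (14), the theorem holds with $q_1=q_0^{\ell/\ln2}$ and $C_1=1/\ell$. $\square$

## 5. Worst-case examples

The update (2) sees the Jacobian only at the iterates, where it can be prescribed almost freely. Perturbing a function to prescribe its Newton directions is an idea used by Jarre and Toint [8]. We need a version that preserves the bounds $m$ and $M$.

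Let $\mathcal S^\circ$ be the set of symmetric matrices with spectrum in $(m,M)$. Let $\mathcal G$ be the class of $C^\infty$ functions whose Hessians lie in a compact subset of $\mathcal S^\circ$.

**Lemma 5.1.** *Let $f\in\mathcal G$, $p\in\mathbb R^n$, $A\in\mathcal S^\circ$ and $\delta>0$. There is $\tilde f\in\mathcal G$, equal to $f$ for $\|x-p\|\ge\delta$, such that*

$$\tilde f(p)=f(p),\quad\nabla\tilde f(p)=\nabla f(p),\quad\nabla^2\tilde f(p)=A,\quad\sup_x\|\nabla\tilde f(x)-\nabla f(x)\|\le M\delta .$$

*Proof.* Take $p=0$ and put $e(x)=f(0)+\nabla f(0)^Tx+\frac12x^TAx-f(x)$. Then $\|\nabla e(x)\|\le M\|x\|$ and $|e(x)|\le M\|x\|^2/2$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<\eta\le1$, let $\chi(x)=\zeta(\eta\ln(\|x\|/\delta))$ and $\chi(0)=1$. This function is smooth, equals $1$ near $0$, and satisfies

$$\|x\|\|\nabla\chi(x)\|+\|x\|^2\|\nabla^2\chi(x)\|=O(\eta)$$

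uniformly in $x$. For $\tilde f=f+\chi e$ we have

$$\nabla^2\tilde f=\big[(1-\chi)\nabla^2f+\chi A\big]+\big[\nabla\chi\nabla e^T+\nabla e\nabla\chi^T+e\nabla^2\chi\big].$$

The first bracket lies in a compact subset of $\mathcal S^\circ$ independent of $\eta$, and the second is $O(M\eta)$. So $\tilde f\in\mathcal G$ for small $\eta$. Finally, $\nabla\tilde f-\nabla f$ is $M$-Lipschitz and vanishes at $0$ and outside the ball, which gives the last bound. $\square$

**Theorem 5.2.** *Let $n\ge2$, $N\ge1$, and let $B_0$ be symmetric positive definite. Then the worst case of Algorithm 3 under Assumption A satisfies*

$$\tfrac14\lambda^{2N}\le W_N(B_0)\le e^{\beta\psi(B_0)}\lambda^{2N}.$$

*For Newton's method with exact line search, the corresponding supremum equals $\lambda^{2N}$. Both statements remain true if only $C^\infty$ functions with Lipschitz continuous Hessian are admitted.*

*Proof.* The upper bound for Algorithm 3 is Theorem 4.1. For Newton's method it follows from Lemma 2.1 and (11).

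For the lower bounds, use orthonormal coordinates in which $B_0=\operatorname{diag}(b_1,\dots,b_n)$ with $b_1\ge b_2$. It suffices to treat $n=2$. Indeed, add $c/2$ times the sum of squares of the other coordinates to a planar example. The iterates then stay in the plane and the matrices stay block diagonal.

Choose $m<\bar m<\bar M<M$, and put $\bar\kappa=\bar M/\bar m$ and $\bar\lambda=(\bar\kappa^2-1)/(\bar\kappa^2+1)$. Let

$$Q=\operatorname{diag}(\bar m,\bar M),\qquad A=\operatorname{diag}(\bar M,\bar m),\qquad x_k=\bar\lambda^{k-1}\big(1,\,(-1)^{k-1}\bar\kappa^{-3/2}\big)^T\quad(k\ge1).$$

Since $A^{-1}Q=\operatorname{diag}(1/\bar\kappa,\bar\kappa)$, we have for $k\ge1$

$$x_{k+1}=x_k-\frac{2\bar\kappa}{\bar\kappa^2+1}A^{-1}Qx_k,\qquad (Qx_{k+1})^T(x_{k+1}-x_k)=0. \tag{15}$$

Define the starting point by

$$x_0=x_1+av,\qquad v=(1,-\sqrt{\bar\kappa})^T,\qquad a=\frac{b_1+b_2\bar\kappa}{\bar\kappa(b_1\bar\kappa-b_2)}>0 .$$

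Substitution gives

$$Qx_0=\frac{\bar m(1+a)}{b_1}B_0v,\qquad (Qx_1)^Tv=0, \tag{16}$$

and

$$\frac{x_1^TQx_1}{x_0^TQx_0}=\frac{(b_1\bar\kappa-b_2)^2}{(\bar\kappa^2+1)(b_1^2+b_2^2)}\ge\frac{(\bar\kappa-1)^2}{2(\bar\kappa^2+1)}\ge\frac{\bar\lambda^2}4. \tag{17}$$

Start from $\frac12x^TQx$ and apply Lemma 5.1 with the matrix $A$ at $x_1,\dots,x_{N+1}$. Use disjoint closed balls that contain neither $0$ nor $x_0$. The resulting $f\in\mathcal G$ is quadratic outside a compact set, so its Hessian is Lipschitz continuous. It has $x^*=0$ and $f^*=0$. Its values and gradients at $x_0,\dots,x_{N+1}$ are those of the quadratic.

We claim that Algorithm 3 generates $x_1,\dots,x_N$. By (16) and strict convexity, the first step leads to $x_1$. Suppose that $x_k$ has been reached, where $k\ge1$. The tangent condition and the exact line search give

$$d_k^TAs_{k-1}=d_k^TB_ks_{k-1}=-F_k^Ts_{k-1}=0 .$$

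The Newton direction $-A^{-1}F_k$ is also orthogonal to $As_{k-1}$. In the plane, the two directions are therefore parallel. By (15), the next iterate is $x_{k+1}$.

Now (17) gives $f(x_N)/f(x_0)\ge\bar\lambda^{2N}/4$. Also, Newton's method started at $x_1$ reaches $x_{N+1}$ in $N$ steps, with ratio $\bar\lambda^{2N}$. Letting $\bar m\to m$ and $\bar M\to M$ completes the proof. $\square$

*Remark c.* The order $\kappa^2$ already occurs with third derivatives of polynomial size. Let $\kappa\ge8$, $b_1=b_2$, $\bar m=2m$ and $\bar M=M/2$. Then $\|x_0\|\le4$. In each coordinate, the points $0,x_0,\dots,x_N$ are at least $2w$ apart, where $w=\frac12\bar\lambda^N\bar\kappa^{-7/2}$.

Take a smooth cutoff $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. Put $\phi(z)=\chi(z)\,\eta\,(\sqrt{\eta^2+z^2}-\eta)$, with $\eta$ a small fixed multiple of $1/\kappa$. Then

$$\phi(0)=\phi'(0)=0,\quad \phi''(0)=1,\quad -1/\kappa\le\phi''\le1+1/\kappa,\quad |\phi'''|=O(\kappa).$$

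With superscripts denoting coordinates, the function

$$\tfrac12x^TQx+(\bar M-\bar m)w^2\sum_{k=1}^N\Big[\phi\Big(\frac{x^{(1)}-x_k^{(1)}}w\Big)-\phi\Big(\frac{x^{(2)}-x_k^{(2)}}w\Big)\Big]$$

satisfies Assumption A and yields the same $N$ iterates and values. Its Hessian has Lipschitz constant $O(M\kappa^{9/2}\bar\lambda^{-N})$.

Given $\tau\le1/8$, take the largest $N$ with $\bar\lambda^{2N}/4>\tau$. Then relative accuracy $\tau$ requires $\Omega(\kappa^2\ln(1/\tau))$ iterations on a problem whose Hessian has Lipschitz constant $O(M\kappa^{9/2}\tau^{-1/2})$.

Next we show that the restriction on $\kappa$ in Theorem 4.3 is necessary. The number $3+2\sqrt2$ is the classical threshold for positivity of $AQ+QA$ with $A,Q\in\mathcal S$; see Strang [17].

**Theorem 5.3.** *Let $\kappa\ge3+2\sqrt2$, $n\ge2$, $N\ge1$ and $\tau\in(0,1)$, and fix the line search parameters. There are a $C^\infty$ function satisfying Assumption A and a point $x_0\ne x^*$ such that Algorithms 1 and 2, started with $B_0=F'(x_0)$, satisfy*

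$$B_k=F'(x_k)\quad(0\le k\le N),\qquad \|F_N\|\ge(1-\tau)\|F_0\| .$$

*Proof.* As before, it suffices to take $n=2$. Let

$$A=\frac c2\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad Q=\frac c2\begin{pmatrix}1&-1\\-1&3\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix},\qquad x_0=-Q^{-1}Av .$$

Both matrices have eigenvalues $c(1\pm1/\sqrt2)$. They belong to $\mathcal S$ because $\sin\gamma\ge1/\sqrt2$. Moreover $(Av)^TQv=0$. For $0<\delta<1$, the matrices $A_\delta=(1-\delta)A+\delta cI$ and $Q_\delta=(1-\delta)Q+\delta cI$ belong to $\mathcal S^\circ$.

We construct $f$ while running the algorithm. Start from $\frac12x^TQ_\delta x$, and use Lemma 5.1 with radius $\delta$ to make the Hessian at $x_0$ equal to $A_\delta$.

Suppose that $B_i=F'(x_i)=A_\delta$ for $i\le k$ and that $F_k\ne0$. Then the left side of (3) is zero, so both algorithms find the same point $x_{k+1}$ after finitely many trials. This point differs from all earlier iterates because the residual decreases strictly. Apply Lemma 5.1 at $x_{k+1}$ with the matrix $A_\delta$. Use a closed ball of radius at most $\delta$ that contains no other iterate or trial point used so far. All previous decisions of the algorithm are unchanged, and $B_{k+1}=U(A_\delta,A_\delta,d_k)=A_\delta$.

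Continue until $x_N$ or a solution is reached. At every stage of the construction,

$$\|F(x)-Q_\delta x\|\le(N+1)M\delta\qquad\text{for all }x .$$

We show by induction on $k\le N$ that $x_k\to x_0$ as $\delta\to0$. If this holds for some $k<N$, then $F_k\to-Av\ne0$ and $d_k\to v$. In particular, the construction does not stop at $x_k$ for small $\delta$. Since $\alpha_k\le1$,

$$\|F_{k+1}\|^2=\|-Av+\alpha_kQv\|^2+o(1)=\|Av\|^2+\alpha_k^2\|Qv\|^2+o(1).$$

But $\|F_{k+1}\|^2\le\|F_k\|^2=\|Av\|^2+o(1)$. Hence $\alpha_k\to0$ and $x_{k+1}\to x_0$. It follows that $\|F_N\|/\|F_0\|\to1$. $\square$

Finally, Algorithm 1 need not be well defined, however well conditioned the problem is. In the example, small alternating changes of the Jacobian build up one large eigenvalue of $B_k$. Near-identity Hessians are also used in the DFP counterexamples of Liu et al. [12], which concern Wolfe line searches.

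**Theorem 5.4.** *Let $\kappa>1$ and fix the parameters of Algorithm 1. There are a $C^\infty$ function on $\mathbb R^2$ satisfying Assumption A and a point $x_0$ with the following property. Started with $B_0=F'(x_0)$, the algorithm reaches an iterate $x_N\ne x^*$ at which*

$$\|F(x_N+\alpha d_N)\|>\|F_N\|\qquad\text{for all }\alpha\in(0,1].$$

*Hence Step 2 fails and Step 3 does not terminate.*

*Proof.* Multiplying $f$ and $B_0$ by $c$ changes neither the directions nor the test in Step 2. It therefore suffices to construct an example with $\|F'(x)-I\|\le\sin\gamma$ in which Step 2 accepts the first $N$ steps. Let $0<\delta\le\min\{1/10,\rho/2\}$ and $0<h\le\delta^3/16$.

*The matrices.* Put

$$A_k=\begin{pmatrix}1&(-1)^k\delta\\(-1)^k\delta&1\end{pmatrix},\qquad v_k=\begin{pmatrix}1\\(-1)^{k+1}h\end{pmatrix},\qquad w_k=\begin{pmatrix}(-1)^{k+1}h\\1\end{pmatrix}.$$

Let $B_0=A_0$ and $B_{k+1}=U(B_k,A_{k+1},v_k)$. For $k\ge1$, the symmetric matrix $B_k-A_k$ annihilates $v_{k-1}$, and $w_k\perp v_{k-1}$. Hence

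$$B_k=A_k+b_kw_kw_k^T$$

for some numbers $b_k$, with $b_0=0$. Set $p=1+h^2+2\delta h$ and $b_*=\delta/h$. Direct calculation gives

$$v_k^TA_{k+1}v_k=p,\qquad v_k^TB_kv_k=p-4h^2(b_*-b_k),\qquad D_k:=\det B_k=1-\delta^2+pb_k .$$

Let $D_*=1-\delta^2+pb_*$. Then $p^2-4h^2D_*=(1-h^2)^2$, so the determinant formula in (5) becomes

$$\frac1{D_{k+1}}-\frac1{D_*}=\Big(\frac{1-h^2}p\Big)^2\Big(\frac1{D_k}-\frac1{D_*}\Big).$$

Thus $b_k$ increases from $0$ to $b_*\ge16/\delta^2$. Since $|w_k^Tv_k|=2h$, we nevertheless have

$$\|(B_k-I)v_k\|\le3\delta\|v_k\|\qquad\text{for all }k. \tag{18}$$

Fix an even $N$ with $b_N\ge8/\delta^2$, and put $Q=A_N$ and $d=(1,-\delta/2)^T$. Then $Qd=(1-\delta^2/2,\delta/2)^T$. Hence $\|Qd\|<1$, $w_N^Td\le-\delta/2$ and $w_N^TQd\ge\delta/4$, which gives

$$(B_Nd)^TQd=\|Qd\|^2+b_N(w_N^Td)(w_N^TQd)<0. \tag{19}$$

*The iterates.* Let $d_N$ be a positive multiple of $d$ and put $x_N=-Q^{-1}B_Nd_N$. Take the multiple so small that $\|x_N\|+\|d_N\|\le\delta^N$. For $k=N-1,\dots,0$, put

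$$s_k=\delta^kv_k/\|v_k\|,\qquad x_k=x_{k+1}-s_k .$$

Then $\|x_{k+1}\|\le2\delta^{k+1}$ for $k<N$. So the ball of radius $\delta^k/2$ about $x_k$ lies in the annulus $0.3\,\delta^k\le\|x\|\le1.7\,\delta^k$. These $N$ balls are disjoint, and they do not meet the disc $\|x\|\le\delta^N$.

*The function.* For $k<N$, let

$$e_k=-B_ks_k-Qx_k=(Q-B_k)s_k-Qx_{k+1}.$$

By (18), $\|e_k\|\le7\delta^{k+1}$. Fix a smooth $\chi$ that equals $1$ near $0$ and is supported in $\|x\|<1/2$. Define

$$f(x)=\tfrac12x^TQx+\sum_{k=0}^{N-1}\chi\Big(\frac{x-x_k}{\delta^k}\Big)\Big[e_k^T(x-x_k)+\tfrac12(x-x_k)^T(A_k-Q)(x-x_k)\Big].$$

On the $k$th ball, the bracket, its gradient and its Hessian are $O(\delta^{2k+1})$, $O(\delta^{k+1})$ and $O(\delta)$, respectively. Hence $\|F'(x)-I\|\le C\delta$ everywhere, where $C$ depends only on $\chi$. We take $\delta\le\sin\gamma/C$.

*The run.* By construction, $F'(x_k)=A_k$ for $k\le N$. Also $F(x_k)=-B_ks_k$ for $k<N$, and $F(x_N)=Qx_N$. By (18), for $k<N$,

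$$\frac{\|F(x_{k+1})\|}{\|F(x_k)\|}\le\frac{1+3\delta}{1-3\delta}\,\delta\le2\delta\le\rho .$$

By induction, Algorithm 1 accepts unit steps and generates exactly these $x_k$ and $B_k$. Its direction at $x_N$ is $d_N$. The segment from $x_N$ to $x_N+d_N$ lies in the disc where $F(x)=Qx$. Thus (19) gives, for $0<\alpha\le1$,

$$\|F(x_N+\alpha d_N)\|^2-\|F_N\|^2=-2\alpha(B_Nd_N)^TQd_N+\alpha^2\|Qd_N\|^2>0 .\qquad\square$$

*Remark d.* Theorem 4.3 of [2] lists only smoothness and bounds on the Jacobian as hypotheses. Theorem 5.4 shows that a further hypothesis, such as Assumption B of [2], is indispensable there. Letting $h\to0$ with $\delta$ fixed, and then taking $N$ large, also makes the condition number of $B_N$ arbitrarily large. So in Lemma 2.2 the individual angles cannot be bounded away from $\pi/2$ in terms of $m$, $M$ and $B_0$.

## 6. Final remarks

On strongly monotone symmetric equations, the adjoint BFGS method with exact line search has the worst-case factor of Newton's method. It inherits Newton's angle bound on average. It also inherits Newton's weakness: the Jacobian at an iterate need not represent the behavior of $F$ along a step. The examples in Theorems 5.2 and 5.3 depend on $N$, so they are consistent with fast local convergence on each fixed problem and with the favorable experiments in [2].

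For the residual line search, we have found the exact range of $\kappa$ in which a uniform linear rate exists when $B_0=F'(x_0)$. We have not determined the best factor in that range. Nor have we proved Theorem 5.3 for a prescribed initial matrix such as $B_0=cI$.

## References

[1] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. **26** (1989), 727–739.

[2] H. Cao, *A new quasi-Newton method based on adjoint Broyden updates for symmetric nonlinear equations*, J. Korean Math. Soc. **53** (2016).

[3] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[4] E. de Klerk, F. Glineur, and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett. **11** (2017), 1185–1199; arXiv:1606.09365.

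[5] W. Gao and D. Goldfarb, *Block BFGS methods*, SIAM J. Optim. **28** (2018), 1205–1231.

[6] A. Griewank, *The "global" convergence of Broyden-like methods with a suitable line search*, J. Aust. Math. Soc. Ser. B **28** (1986), 75–92.

[7] G. Z. Gu, D. H. Li, L. Qi, and S. Z. Zhou, *Descent directions of quasi-Newton methods for symmetric nonlinear equations*, SIAM J. Numer. Anal. **40** (2002), 1763–1774.

[8] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program. **158** (2016), 23–34.

[9] Q. Jin, R. Jiang, and A. Mokhtari, *Non-asymptotic global convergence rates of BFGS with exact line search*, arXiv:2404.01267.

[10] J. Kumada, N. Marumo, and A. Takeda, *Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence*, arXiv:2612.45875.

[11] D. H. Li and M. Fukushima, *A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations*, SIAM J. Numer. Anal. **37** (1999), 152–172.

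[12] B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan, *On the nonconvergence of the DFP method*, arXiv:2608.21708.

[13] A. Rodomanov, *Global complexity analysis of BFGS*, arXiv:2404.15051.

[14] A. Rodomanov and Yu. Nesterov, *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM J. Optim. **31** (2021), 785–811.

[15] S. Schlenkrich, A. Griewank, and A. Walther, *On the local convergence of adjoint Broyden methods*, Math. Program. **121** (2010), 221–247.

[16] S. Schlenkrich and A. Walther, *Global convergence of quasi-Newton methods based on adjoint Broyden updates*, Appl. Numer. Math. **59** (2009), 1120–1136.

[17] G. Strang, *Eigenvalues of Jordan products*, Amer. Math. Monthly **69** (1962), 37–40.

[18] G. L. Yuan and S. W. Yao, *A BFGS algorithm for solving symmetric nonlinear equations*, Optimization **62** (2013), 85–99.
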